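\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathbf{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{A Morse Theorem for d-Stationary Points of Nonsmooth DC Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies the minimization of $f(x)-g(x)-v^Tx$ over a closed convex subset of $\R^n$, where $f$ and $g$ are arbitrary finite convex functions. No smoothness, piecewise structure or definability is assumed. We prove that for almost every $v$: (i) each d(irectional)-stationary point has the critical groups of a nondegenerate quadratic form, hence a Morse index, and the index is zero exactly at the local minimizers; (ii) the critical groups of any critical point are those of a first-order model shifted by an index, as in stratified Morse theory; (iii) no d-stationary point is lost under any convex smoothing of $f$ and $g$; and (iv) if $g$ is differentiable and the feasible set is compact, the classical Morse relations hold. The proof rests on a splitting theorem that diagonalizes affine blow-ups of two convex functions simultaneously, at points where neither need have a Hessian.
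\end{abstract}

\section{Introduction}

A difference-of-convex (dc) program has several kinds of stationary solutions. Pang, Razaviyayn and Alvarado \cite{PRA} compared them and argued that a d(irectional)-stationary point is the best candidate for a local minimizer. They also showed how to compute one when the subtracted function is a finite maximum of smooth convex functions. Recent algorithms reduce the work per iteration or relax this structure \cite{FY,GH,LHP}. Much less is known about what the computed points look like.

For a $C^2$ function the answer is Morse's theorem: after almost any linear perturbation, every stationary point is a nondegenerate minimum, maximum or saddle. We therefore consider the family
\begin{equation}\label{eq:P}
\operatorname*{minimize}_{x\in X}\ \zeta_v(x)\triangleq f(x)-g(x)-v^Tx,\qquad v\in\R^n,
\end{equation}
where $f,g:\R^n\to\R$ are convex and $X$ is nonempty, closed and convex. For almost every $v$, we ask:
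\begin{description}
\item[\rm (a)] Does each d-stationary point have a Morse index?
\item[\rm (b)] How does it differ from a point that is merely critical?
\item[\rm (c)] Can it disappear when $f$ and $g$ are smoothed?
\end{description}

The existing extensions of Morse's theorem use second derivatives or a decomposition into smooth pieces. They cover smooth nonlinear programs \cite{JJT,SR}, stratified spaces \cite{GM}, sets of positive reach \cite{Fu} and semialgebraic problems \cite{DIL}. The closest work on arbitrary dc functions starts from a theorem of Ewald, Larman and Rogers \cite{ELR}, which Pavlica and Zaj\'{\i}\v{c}ek \cite{PZ} connected with dc functions. Pokorn\'y and Rataj \cite{PR} constructed the integral cycle that replaces the graph of the gradient. Fu, Pokorn\'y and Rataj \cite{FPR} bounded the Minkowski content of the subdifferential graph, which implies that critical points are isolated for almost every $v$. These results attach an integer multiplicity to a critical point. They leave open whether, for a set of $v$ of positive measure, a d-stationary point can be an inflection point or a monkey saddle.

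We show that it cannot, and we answer all three questions. To our knowledge, the answer to (a) in general dimension is new even when $X=\R^n$ and $f$ and $g$ are both $C^1$. Our conclusions are topological; we claim no error bound or convergence rate.

The main tool is a substitute for the simultaneous diagonalization of two Hessians. We magnify the functions along the sections of a convex function $h$, at points that are typical for its Monge--Amp\`ere measure. In the limit, the Jacobian of $\nabla(F+th)$ relative to $\nabla h$ is a polynomial in $t$ that does not depend on the point. We prove that this forces $h=\sum_j h_j(u_j)$ and $F=\sum_j\lambda_jh_j(u_j)$, up to an affine term, in suitable linear coordinates. The signs of the $\lambda_j$ give the Morse index.

\section{Motivating Examples}

Convex functions are twice differentiable almost everywhere. The first example shows why this does not settle our questions.

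\begin{example}\label{ex:singular}
Let $\theta'$ be an increasing homeomorphism of $\R$ whose derivative vanishes almost everywhere. Take $f(x)=\theta(x_1)$, $g(x)=\theta(x_2)$ and $X=\R^2$. For almost every $v$, the unique stationary point has $\theta''(x_1)=\theta''(x_2)=+\infty$. It is an ordinary saddle because $\zeta_v$ is separable, but no Hessian detects this. \hfill$\Box$
\end{example}

Some structure beyond $C^1$ is needed. If the derivative of a univariate function is a typical Brownian path, then almost every value in its range is taken infinitely often on a bounded interval. The restriction to d-stationary points is needed as well.

\begin{example}\label{ex:monkey}
In polar coordinates $(r,\vartheta)$ on $X=\R^2$, the functions $f=r(9+\cos3\vartheta)$ and $g=9r$ are convex. For every $\|v\|<1$ the origin is a critical point, and the set $\{\zeta_v<0\}$ consists of three sectors. Thus a critical point can be a monkey saddle for an open set of $v$. \hfill$\Box$
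\end{example}

\section{Nondegeneracy: Convex Constraints}

Let ${\cal T}(x;X)$ and ${\cal N}(x;X)$ be the tangent and normal cones of $X$ at $x\in X$. The point $x$ is {\sl critical} for (\ref{eq:P}) if $v\in\partial f(x)-\partial g(x)+{\cal N}(x;X)$. It is {\sl d-stationary} if $\zeta_v'(x;d)\ge0$ for all $d\in{\cal T}(x;X)$. Local minimizers are d-stationary, and d-stationary points are critical. The last two concepts agree when $g$ is differentiable; such programs are called {\sl good} in \cite{PRA}. A critical point of a pair $(f,g)$ means one for $X=\R^n$ and $v=0$.

\subsection{Critical groups}

Fix a coefficient field. For a continuous function $\theta$ on a metric space and a point $x$, let $S=\{x'\mid\theta(x')\le\theta(x)\}$. The {\sl critical groups} of $\theta$ at $x$ are $H_j(S,S\setminus\{x\})$; by excision they are local. We record them in
\[
P(\theta,x)\triangleq\sum_{j\ge0}\dim H_j(S,S\setminus\{x\})\,\tau^j .
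\]
A nondegenerate stationary point of index $m$ of a $C^2$ function has $P=\tau^m$. An inflection point has $P=0$, and the origin in Example~\ref{ex:monkey} has $P=2\tau$.

We use the following facts about the Conley index \cite{Con}, \cite[Chapters I and III]{Ryb}. Suppose that a continuous local flow near $x\in\R^n$ has $x$ as its only rest point, and that $\theta$ strictly decreases along the other orbits. Then the critical groups are the homology of the Conley index of $\{x\}$, that is, of any isolating block relative to its exit set. The index of a product flow is the smash product of the indices. Finally, suppose that such a flow has finitely many rest points in a block. Then their polynomials add up to that of the block plus $(1+\tau)Q(\tau)$, where $Q$ has nonnegative integer coefficients.

\begin{lemma}\label{lm:stable}
Let convex functions $f_i,g_i$ converge pointwise on $\R^n$ to $f,g$. Let $x$ be the only critical point of $(f,g)$ in a closed ball $W$ centered at $x$. For all large $i$:
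\begin{description}
\item[\rm (a)] if $x_i$ is the only critical point of $(f_i,g_i)$ in $W$, then $P(f_i-g_i,x_i)=P(f-g,x)$;
\item[\rm (b)] if $(f_i,g_i)$ has no critical point in $W$, then $P(f-g,x)=0$.
\end{description}
\end{lemma}

\begin{proof}
Call a smooth vector field $\xi$ a {\sl descent field} if it vanishes at the critical points and, at every other point $x'$, satisfies $(a-b)^T\xi(x')<0$ for all $a\in\partial f(x')$ and $b\in\partial g(x')$. When the critical points are finite in number, such a field exists. Indeed, separate $0$ from the compact convex set $\partial f(x')-\partial g(x')$, use upper semicontinuity and a partition of unity, and multiply by a function vanishing rapidly at the critical points.

Take a descent field $\xi$ for $(f,g)$, an isolating block for $\{x\}$ inside $W$, and a small ball about $x$ interior to the block. Subdifferentials of convergent convex functions converge graphically. So for large $i$, $\xi$ is a descent field for $(f_i,g_i)$ on $W$ outside the ball of half that radius. Modify $\xi$ inside the small ball to get a descent field for $(f_i,g_i)$. The block and its exit set are unchanged. The largest invariant set in the block is now $\{x_i\}$ in case (a) and empty in case (b).
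\end{proof}

\subsection{The main result}

Let $V(x)$ be the subspace parallel to the affine hull of $\partial f(x)+\partial g(x)+{\cal N}(x;X)$. It spans the directions in which the data are nonsmooth at $x$. The {\sl normal model} at a critical point $x$ is the function $\zeta_v'(x;\bullet)$ on the cone ${\cal T}(x;X)\cap V(x)$. Let $P_v^{\perp}(x)$ be its polynomial at the origin, and let $P_v(x)\triangleq P(\zeta_v|_X,x)$.

\begin{theorem}\label{th:main}
Let $f,g:\R^n\to\R$ be convex and let $X$ be closed and convex. For Lebesgue almost every $v$, each critical point $x$ of (\ref{eq:P}) is isolated and has the following properties.
\begin{description}
\item[\rm (a)] There is an integer $m(x)$ with $0\le m(x)\le n-\dim V(x)$ such that $P_v(x)=\tau^{m(x)}P_v^{\perp}(x)$.
\item[\rm (b)] $x$ is d-stationary if and only if $P_v^{\perp}(x)=1$. In that case the normal model is positive off the origin and
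\[
P_v(x)=\tau^{m(x)} .
\]
\item[\rm (c)] $x$ is a local minimizer if and only if it is d-stationary and $m(x)=0$.
\end{description}
\end{theorem}

Part (a) has the form of the Goresky--MacPherson product of tangential and normal Morse data \cite{GM}, although here there is no stratification. The next three sections contain the proof.

\section{A Splitting Theorem}

\subsection{Monge--Amp\`ere measures}

We write $|A|$ for Lebesgue measure and $\pi_\#\gamma$ for the image of a measure. Weak convergence of measures is tested on compactly supported continuous functions. For a finite convex function $h$ on $\R^n$, let $Y_h$ be the domain of the conjugate $h^*$. Let $\M_h$ be the image of Lebesgue measure on $Y_h$ under the almost everywhere defined map $y\mapsto(\nabla h^*(y),y)$. This measure lives on the graph of $\partial h$. Its first marginal is the Monge--Amp\`ere measure $\mu_h(A)=|\partial h(A)|$; see \cite{Gut}. It vanishes exactly when $Y_h$ has empty interior.

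If $h_i\to h$ pointwise, then $\M_{h_i}\to\M_h$ weakly. Indeed, for almost every $y$, the minimizers of $h_i(x)-y^Tx$ converge to $\nabla h^*(y)$ if $y\in Y_h$, and leave every compact set otherwise. For smooth $h$ we have $\M_h=({\rm id},\nabla h)_\#(\det\nabla^2h\,dx)$. Hence, by mollification, for compactly supported continuous $\chi$ and any polynomial $\pi$,
\begin{equation}\label{eq:poly}
t\mapsto\int\chi(u)\pi(v)\,d\M_{F+th}(u,v)\ \mbox{ is a polynomial on }\{t\mid F+th\mbox{ is convex}\}.
\end{equation}

We say that $h$ {\sl controls} $F$ if $Ch\pm F$ are convex for some $C$. In that case $\mu_{F+th}\le(t+C)^n\mu_h$ for $t\ge C$, again by mollification. Therefore
\begin{equation}\label{eq:density}
d\mu_{F+th}(x)=p_x(t)\,d\mu_h(x),\qquad t\ge C,
\end{equation}
where $p_x$ is a monic polynomial of degree $n$ whose coefficients are bounded Borel functions of $x$.

The widths of the $\eps$-subdifferential define a seminorm
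\[
\|z\|^h_{x,\eps}\triangleq\eps^{-1}\max\{(y-y')^Tz\mid y,y'\in\partial_\eps h(x)\}.
\]
With $\Delta h(x;z)\triangleq h(x+z)+h(x-z)-2h(x)$, we have
\begin{gather}
\eps\|z\|^h_{x,\eps}\le\Delta h(x;z)+2\eps,\label{eq:w1}\\
\|z\|^h_{x,\eps}\le1\ \Rightarrow\ b(z)\triangleq h(x+z)-h(x)-y^Tz\le\eps\quad\mbox{for every }y\in\partial h(x).\label{eq:w2}
\end{gather}
The first is immediate. For the second, the support function of $\partial_\eps h(x)-y$ at $z$ is $\inf_{r>0}(b(rz)+\eps)/r$ \cite[\S23]{Roc}. If $\|z\|^h_{x,\eps}<1$, some $r$ satisfies $b(rz)+\eps<r\eps$. Then $r>1$ and $b(z)\le b(rz)/r<\eps$. Continuity gives (\ref{eq:w2}).

\subsection{Pairs with a constant Jacobian polynomial}

Hessians in this subsection are distributional.

\begin{lemma}\label{lm:algebra}
Let $\phi:\R^n\to\R$ be convex with $\mu_\phi\ne0$, and let $T$ be a constant matrix such that $T\nabla^2\phi$ is symmetric. Then $T$ is diagonalizable with real eigenvalues $\lambda_j$. If $u=\sum_ju_j$ is the decomposition along the eigenspaces of $T^T$, then $\phi(u)=\sum_j\phi_j(u_j)$ with each $\phi_j$ convex and not affine. Every function with Hessian $T\nabla^2\phi$ equals $\sum_j\lambda_j\phi_j(u_j)$ plus an affine function.
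\end{lemma}

\begin{proof}
If $\partial_e^2\phi=0$ for some $e\neq0$, then $\phi$ has constant slope along $e$, so $Y_\phi$ lies in a hyperplane. This is excluded. Hence $S=\int\chi\,\nabla^2\phi$ is positive definite for some test function $\chi\ge0$. Since $TS$ is symmetric, $T=(TS)S^{-1}$ is diagonalizable over $\R$. For eigenvectors $e,e'$ of $T^T$ with different eigenvalues, the identity $T\nabla^2\phi=\nabla^2\phi\,T^T$ gives $\partial_e\partial_{e'}\phi=0$. The assertions follow.
\end{proof}

\begin{theorem}\label{th:split}
Let $h:\R^n\to\R$ be convex with $\mu_h\ne0$, and let $F:\R^n\to\R$ be such that $F+th$ is convex for large $t$. Suppose that a measure $\gamma$ on the triples $(u,v,y)\in\R^{3n}$ and a monic polynomial $p$ of degree $n$ satisfy
\begin{equation}\label{eq:const}
(u,y)_\#\gamma=\M_h\qquad\mbox{and}\qquad p(t)\,(u,v+ty)_\#\gamma=\M_{F+th}\ \mbox{ for all large }t.
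\end{equation}
Then there are a matrix $A$ with $\det(tI+A)=p(t)$ and a vector $v_0$ such that
\[
\nabla F=A\nabla h+v_0\ \mbox{ almost everywhere},\qquad v=Ay+v_0\ \mbox{ on }\supp\gamma .
\]
In particular, Lemma~\ref{lm:algebra} applies to $h$ and $A$, and all roots of $p$ are real.
\end{theorem}

\begin{proof}
We use induction on $n$. Since $h$ is not affine, there is a least $t_1$ for which $F+t_1h$ is convex. By (\ref{eq:const}), the pair $(v,y)$ is bounded on $\supp\gamma$ when $u$ is bounded. Test (\ref{eq:const}) against $\chi(u)\pi(v)$. By (\ref{eq:poly}) both sides are polynomials in $t$, so (\ref{eq:const}) holds for all $t\ge t_1$. For $t>t_1$ the set $Y_{F+th}$ has interior points, so $p(t)>0$.

\medskip\noindent{\sl Step 1: $p(t_1)=0$.} Suppose not. Put $\phi=F+t_1h$, $\psi=\phi+h$ and $\theta=p(t_1)/p(t_1+1)>0$. On $\supp\gamma$ we have $v+t_1y\in\partial\phi(u)$ and $y\in\partial h(u)$. Fix $x\in\R^n$ and $\eps>0$, and consider the nonnegative functions
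\[
e_\phi=\phi(x)-\phi(u)-(v+t_1y)^T(x-u),\qquad e_h=h(x)-h(u)-y^T(x-u)
\]
on $\supp\gamma$. The vector $v+t_1y$ lies in $\partial_\eps\phi(x)$ exactly when $e_\phi\le\eps$, and similarly for $\psi$. By (\ref{eq:const}),
\[
|\partial_\eps\phi(x)|=p(t_1)\,\gamma\{e_\phi\le\eps\}\ \ge\ p(t_1)\,\gamma\{e_\phi+e_h\le\eps\}=\theta\,|\partial_\eps\psi(x)| .
\]
The convex body $K=\partial_\eps\psi(x)$ has interior points, because $Y_\psi$ does. It contains translates of $\partial_\eps\phi(x)$ and of $\partial_\eps h(x)$. In any direction, $|K|$ is at least $1/n$ times the width of $K$ times its largest orthogonal cross-section. So a subset of volume at least $\theta|K|$ has at least $\theta/n$ times that width. It follows that
\[
\|z\|^h_{x,\eps}\le\|z\|^\psi_{x,\eps}\le(n/\theta)\,\|z\|^\phi_{x,\eps}.
\]
Put $c=\theta/(3n)$. If $\eps>\Delta\phi(x;z)$, then (\ref{eq:w1}) gives $\|cz\|^h_{x,\eps}\le1$, and (\ref{eq:w2}) gives $\Delta h(x;cz)\le2\eps$. Thus $\Delta h(x;cz)\le2\Delta\phi(x;z)$ for all $x$ and $z$. Mollifying and letting $z\to0$ shows that $\phi-\frac12c^2h$ is convex. This contradicts the choice of $t_1$.

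\medskip\noindent{\sl Step 2: slicing.} Replace $F$ by $F+t_1h$, and shift $v$ and $p$ accordingly, so that $t_1=0$. Now $F$ is convex and $\M_F=0$. After subtracting a linear function and rotating, the affine hull of $Y_F$ is $\R^d\times\{0\}$ with $d<n$. Write $u=(u',u'')$ in this splitting; then $F=F(u')$. On $\supp\gamma$, letting $t\downarrow0$ in $v+ty\in\partial(F+th)(u)$ gives $v\in\partial F(u)$, so $v''=0$. If $d=0$, then $F$ is constant, $p(t)=t^n$, and $A=0$ works. This covers $n=1$.

Suppose $d\ge1$. From here on, regard $F$ as a function on $\R^d$, where $\mu_F\ne0$. Let ${\cal C}$ be the interior of the projection of $Y_h$ on the $y''$-space. For $c\in{\cal C}$ put
\[
h^c(u')\triangleq\min_{u''}\,[\,h(u',u'')-c^Tu''\,].
\]
This function is finite, convex in $u'$ and concave in $c$. We have
\[
(h^c)^*=h^*(\bullet,c),\qquad (F+th^c)^*=(F+th)^*(\bullet,tc)\quad\mbox{for }t>0 .
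\]
In particular $\mu_{h^c}\neq0$. The $y$-marginal of $\gamma$ is Lebesgue measure on $Y_h$. We may therefore disintegrate $\gamma$ with respect to Lebesgue measure in $y''=c$, obtaining measures $\gamma_c$ on the triples $(u',v',y')$. Since $v''+ty''=tc$, Fubini's theorem turns (\ref{eq:const}) into
\[
(u',y')_\#\gamma_c=\M_{h^c},\qquad p(t)\,(u',v'+ty')_\#\gamma_c=t^{n-d}\,\M_{F+th^c}.
\]
For almost every $c$ this holds for all rational $t>0$, hence for all $t>0$. By (\ref{eq:poly}), $q(t)=p(t)/t^{n-d}$ is a polynomial, and $q(0)\ne0$ because $\mu_F\ne0$. By induction, for almost every $c$ there are a vector $v_c$ and an invertible matrix $T_c$ with $\det(tI+T_c^{-1})=q(t)$ such that
\begin{equation}\label{eq:slice}
\nabla F=T_c^{-1}\nabla h^c+v_c,\qquad v'=T_c^{-1}y'+v_c\ \mbox{ on }\supp\gamma_c .
\end{equation}

\medskip\noindent{\sl Step 3: the slices fit together.} We have $\nabla^2h^c=T_c\nabla^2F$. Integrating against the test function from the proof of Lemma~\ref{lm:algebra} shows that $T_c$ extends continuously to all $c\in{\cal C}$. The extension satisfies the same identity and has constant spectrum.

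Let $c$ be the midpoint of $c_1$ and $c_2$. The function $h^c-\frac12(h^{c_1}+h^{c_2})$ is nonnegative. Its Hessian is $D\nabla^2F$, where $D=T_c-\frac12(T_{c_1}+T_{c_2})$. By Lemma~\ref{lm:algebra}, a negative eigenvalue of $D$ would make this function unbounded below. As $\tr D=0$ and $D$ is diagonalizable, $D=0$. So $T_c$ is affine in $c$. Since $\tr T_c^2$ is constant, $\tr(T_{c_1}-T_{c_2})^2=0$. Lemma~\ref{lm:algebra} applies to $T_{c_1}-T_{c_2}$, so this matrix is zero. Thus $T_c=T$ is constant.

Consequently $h^c(u')=h^0(u')+l(c)^Tu'+k(c)$ for some functions $h^0$, $l$ and $k$. Concavity in $c$ for every $u'$ forces $l$ to be affine, and we may take $l(c)=Lc$. Then
\[
h(u)=\sup_{c\in{\cal C}}\,[\,h^c(u')+c^Tu''\,]=h^0(u')+h^1(u''+L^Tu')
\]
for a convex function $h^1$. Hence $\nabla h^0=\nabla_{u'}h-L\nabla_{u''}h$. By (\ref{eq:slice}), $v_c=v_0'-T^{-1}Lc$ for a fixed vector $v_0'$. The map $Ay=(T^{-1}(y'-Ly''),0)$ and the vector $v_0=(v_0',0)$ have all the required properties.
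\end{proof}

\section{Affine Blow-Ups}

In this section $h$ is {\sl strongly convex}, meaning that $h-\frac12\|\bullet\|^2$ is convex, and $C$ denotes constants that depend only on $n$. Let $D_\eps(x)$ be the unit ball of $\|\bullet\|^h_{x,\eps}$. By (\ref{eq:w2}) it lies in the Euclidean ball of radius $\sqrt{2\eps}$. Define the {\sl cell} at $x$ and its {\sl dual volume} by
\[
E_\eps(x)\triangleq x+\tfrac1{16}D_\eps(x),\qquad W_\eps(x)\triangleq\eps^n/|D_\eps(x)| .
\]
The next lemma is a functional form of the economic cap covering \cite{BL,ELR}; the use of dual volumes is related to \cite{AAFM}. A direct proof is given in the appendix.

\begin{lemma}\label{lm:cover}
(a) If $x'\in E_\eps(x)$, the norms $\|\bullet\|^h_{x,\eps}$ and $\|\bullet\|^h_{x',\eps}$ agree within a factor of $8$.

(b) Every bounded set $Z$ is covered by finitely many cells $E_\eps(x_j)$ with $x_j\in Z$, such that no point lies in more than $C$ of them and $\sum_jW_\eps(x_j)\le C\,|\partial_\eps h(\overline Z)|$.
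\end{lemma}

Suppose $h=f+g$ with $f$ and $g$ convex, and write $\Gamma=\partial f-\partial g$. The remainder of $f$ at $x$ is bounded by that of $h$. So by (\ref{eq:w2}), any $a\in\partial f(x)$ and $a'\in\partial f(E_\eps(x))$ satisfy $(a'-a)^Tz\le\eps$ for all $z\in\frac12D_\eps(x)$. The same holds for $g$. Thus $\Gamma(E_\eps(x))$ and $\partial h(E_\eps(x))$ lie in translates of $4\eps$ times the polar of $D_\eps(x)$. By John's ellipsoid theorem,
\begin{equation}\label{eq:box}
|\Gamma(E_\eps(x))|\le C\,W_\eps(x),\qquad \mu_h(E_\eps(x))\le C\,W_\eps(x).
\end{equation}
Part (a) of the next result is known \cite{FPR}.

\begin{proposition}\label{pr:finite}
Let $f,g:\R^n\to\R$ be convex and $\Gamma=\partial f-\partial g$.
\begin{description}
\item[\rm (a)] For almost every $v$, the set $\Gamma^{-1}(v)$ is locally finite.
\item[\rm (b)] If $h=f+g$ is strongly convex and $\mu_h(Z)=0$, then $|\Gamma(Z)|=0$.
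\end{description}
\end{proposition}

\begin{proof}
Adding $\|\bullet\|^2$ to both functions leaves $\Gamma$ unchanged, so $h=f+g$ may be assumed strongly convex in (a) too. Cover a compact set $Z$ as in Lemma~\ref{lm:cover}. Let $N_\eps(v)$ count the cells whose image under $\Gamma$ contains $v$. By (\ref{eq:box}), $\int N_\eps\le C|\partial_\eps h(Z)|$, and the right side tends to $C\mu_h(Z)$ as $\eps\downarrow0$. The diameters of the cells tend to zero, so the cardinality of $\Gamma^{-1}(v)\cap Z$ is at most $\liminf_{i}N_{1/i}(v)$. Fatou's lemma gives (a) and the bound $|\Gamma(Z)|\le C\mu_h(Z)$. This bound passes to open sets by exhaustion, and (b) follows from outer regularity.
\end{proof}

If $\psi$ is differentiable at $x$, let $\ell_x\psi$ be its affine Taylor polynomial there. Given points $x_i$, levels $\eps_i$ and invertible matrices $\Lambda_i$, put
\begin{equation}\label{eq:blow}
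\psi_i(u)\triangleq\eps_i^{-1}\,(\psi-\ell_{x_i}\psi)(x_i+\Lambda_iu).
\end{equation}
Theorem~\ref{th:split} needs limits that are finite on the whole space. The next result provides them.

\begin{proposition}\label{pr:blow}
Let the strongly convex function $h$ control $F$. Let $B$ be a compact set of differentiability points of $h$ with $\mu_h(B)>0$, on which $p_x$ in (\ref{eq:density}) is continuous. Then there are $x_i\to x_0$ in $B$, $\eps_i\to0$ and invertible $\Lambda_i\to0$ with the following properties.
\begin{description}
\item[\rm (a)] For $\psi$ in any given finite list of functions controlled by $h$, including $h$ and $F$, the $\psi_i$ converge locally uniformly on $\R^n$ to a finite function $\psi_\infty$.
\item[\rm (b)] Let $\gamma_i$ be the image under $u\mapsto(u,\nabla F_i(u),\nabla h_i(u))$ of the restriction of $\mu_{h_i}$ to $\Lambda_i^{-1}(B-x_i)$. Then $\gamma_i\to\gamma$ weakly, and $(F_\infty,h_\infty,\gamma)$ satisfies the hypotheses of Theorem~\ref{th:split} with $p=p_{x_0}$.
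\end{description}
\end{proposition}

\begin{proof}
Write $\mu$ for the outer measure $\mu_h$, and let $C_B=C|\partial_1h(B)|$. For $\eps\le1$ we bound three subsets of $B$ by applying Lemma~\ref{lm:cover} to each of them.

First, let $Z_1(\eps,\eta)=\{x\in B\mid\mu(E_\eps(x))<\eta W_\eps(x)\}$. Then $\mu(Z_1)\le C_B\eta$.

Second, let $Z_2(\eps,\delta)=\{x\in B\mid\mu(E_\eps(x)\setminus B)>\delta W_\eps(x)\}$. By (\ref{eq:box}) and the bounded overlap,
\[
\mu(Z_2)\le C\delta^{-1}\mu\{x\mid0<\dist(x,B)\le\sqrt{2\eps}\}\to0\quad\mbox{as }\eps\downarrow0 .
\]

Third, for an integer $l\ge1$, let $Z_3(\eps,l,R)=\{x\in B\mid16\,l\,D_{\eps/R}(x)\not\subseteq D_\eps(x)\}$. We claim that $\mu(Z_3)\le C_B\eta$ once $R$ exceeds a threshold that depends only on $n$, $l$ and $\eta$. It suffices to prove $\mu(Z_3\cap E_\eps(\bar x))\le\eta W_\eps(\bar x)$ for every cell. By an affine normalization, assume that $\eps=1$, $\bar x=0$, the body $D=D_\eps(\bar x)$ lies between the balls of radii $1$ and $\sqrt n$, and $0\le h\le1$ on $D$. Let $x\in Z_3\cap\frac1{16}D$ and $y\in\partial h(x)$. By Lemma~\ref{lm:cover}(a) and (\ref{eq:w2}), some $z$ on the boundary of $\frac1{128l}D$ satisfies
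\[
h(x+z)-h(x)-y^Tz\le1/R .
\]
The vectors $y\in\partial h(x)$ for which this holds with some $x\in\frac1{16}D$ and some such $z$ form a compact set, bounded in terms of $n$. If the claim failed, these sets would have measure bounded below along a sequence of normalized examples with $R\to\infty$. Pass to a subsequence along which the bodies and the functions converge. A vector lying in infinitely many of the sets is a subgradient of the limit function at two distinct points. Such vectors form a null set, contrary to Fatou's lemma. The claim is proved.

Fix $\eta$ with $4C_B\eta<\mu(B)$, and let $R_l\ge1$ exceed the threshold for $l$ and $2^{-l}\eta$. Given $i$, take $\eps_i\le1/i$ so small that $R_l\eps_i\le1$ for all $l\le i$ and some $x_i\in B$ avoids the sets
\[
Z_1(\eps_i,\eta),\qquad Z_2(R_l\eps_i,R_l^{-n}/i),\qquad Z_3(R_l\eps_i,l,R_l),\qquad l=1,\dots,i .
\]
Let $\Lambda_i$ map the unit ball onto the John ellipsoid of $D_{\eps_i}(x_i)$. Under the change of variables in (\ref{eq:blow}), $\mu_{h_i}$ is $\mu_h$ multiplied by $\eps_i^{-n}|\det\Lambda_i|$, a factor comparable to $1/W_{\eps_i}(x_i)$.

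For $l\le i$, the ball of radius $l$ is mapped into $E_{R_l\eps_i}(x_i)$, and $W_{R_l\eps_i}(x_i)\le R_l^nW_{\eps_i}(x_i)$. So on that ball $0\le h_i\le R_l$, and the part outside $\Lambda_i^{-1}(B-x_i)$ has $\mu_{h_i}$-measure at most $C/i$. The closed ball of radius $\sqrt n$ has $\mu_{h_i}$-measure at least $\eta/C$.

Along a subsequence we obtain (a), $x_i\to x_0$, $\gamma_i\to\gamma$ and $\mu_{h_\infty}\ne0$. By (\ref{eq:density}) and the continuity of $p_x$ on $B$, for large $t$ the measure $\M_{F_i+th_i}-p_{x_0}(t)\,(u,v+ty)_\#\gamma_i$ tends to zero in total variation over bounded sets of $u$. So does $\M_{h_i}-(u,y)_\#\gamma_i$. Passing to the limit gives (\ref{eq:const}).
\end{proof}

Combined with Lusin's theorem, Proposition~\ref{pr:blow} and Theorem~\ref{th:split} show that relative eigenvalues exist even where Hessians do not.

\begin{corollary}
If a strongly convex function $h$ controls $F$, then $p_x$ has only real roots at $\mu_h$-almost every differentiability point $x$ of $h$. \hfill$\Box$
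\end{corollary}

\section{Proof of the Main Theorem}

\subsection{Two reductions}\label{ss:reduce}

Let $x$ be critical for (\ref{eq:P}). Let the integer $L$ exceed $\|v\|$ plus the Lipschitz constants of $f$ and $g$ near $x$. Replace $f$ by $f+L\dist(\bullet,X)$ and drop the constraint. Near $x$, this changes neither the critical points, the d-stationary points, the local minimizers, nor $V(x)$. Moving a point outside $X$ toward its projection strictly decreases the new objective, so $P_v(x)$ is unchanged. The same retraction onto ${\cal T}(x;X)\cap V(x)$ shows that $P_v^\perp(x)$ is unchanged. Since there are countably many $L$, we may assume $X=\R^n$.

Next, add $f+g+\frac12\|\bullet\|^2$ to both $f$ and $g$. This preserves $\zeta_v$ and $V(x)$, and it can only enlarge the set of critical points. Now $f$ and $g$ are strongly convex, and the affine hulls of $\partial f(x)$ and $\partial g(x)$ are both parallel to $V(x)$. By Proposition~\ref{pr:finite}(a), we may discard the $v$ for which some critical point is not isolated.

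\subsection{Charts}

Let $k=\dim V(x)$ and $d=n-k$. Order the coordinates so that $x=(z,w)\in\R^d\times\R^k$ and $V(x)$ projects bijectively onto $\R^k$. Let $K_f$ and $K_g$ be the projections of $\partial f(x)$ and $\partial g(x)$ on $\R^k$. Choose rational $\alpha,\beta\in\R^k$ and $\rho>0$ with $\alpha\pm\rho e_j\in K_f$ and $\beta\pm\rho e_j\in K_g$ for all $j$. There are countably many such choices. It is enough to fix one and treat the Borel set $\Sigma$ of points that admit it. The construction below is in the spirit of Zaj\'{\i}\v{c}ek's covering of singular sets by dc surfaces \cite{Zaj}.

Put $f_s(z)=\min_w[f(z,w)-s^Tw]$, and define $g_s$ likewise. These functions are strongly convex in $z$. If $x=(z,w)\in\Sigma$ and $s\in K_f$, the minimum is attained at $w$. Moreover $\partial f_s(z)=\{a\mid(a,s)\in\partial f(x)\}$ is a singleton. The same holds for $g$. Define
\[
\kappa_j=\rho^{-1}(f_\alpha-f_{\alpha+\rho e_j}),\qquad f^0=f_\alpha+\alpha^T\kappa,\qquad g^0=g_\beta+\beta^T\kappa,\qquad G_s=f^0-g^0-s^T\kappa .
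\]
On $\Sigma$ we have $w=\kappa(z)$. We therefore identify $\Sigma$ with a Borel subset of $\R^d$ and write $K_f(z)$ and $K_g(z)$.

Let $h$ be the sum of $f_\alpha$, $g_\beta$ and all the $f_{\alpha\pm\rho e_j}$ and $g_{\beta\pm\rho e_j}$. It is strongly convex and differentiable on $\Sigma$, and it controls every linear combination of its summands. At $z\in\Sigma$, with $J$ the Jacobian of $\kappa$, we have $V(x)=\{(-J^Ts,s)\mid s\in\R^k\}$. It follows that
\begin{equation}\label{eq:sub}
f(x)=f^0(z),\qquad \partial f(x)=\{(\nabla f^0(z)-J^Ts,\,s)\mid s\in K_f(z)\},
\end{equation}
and similarly for $g$. It also follows that the four quotients
\begin{equation}\label{eq:quot}
\pm\rho^{-1}(f_\alpha-f_{\alpha\pm\rho e_j}),\qquad\pm\rho^{-1}(g_\beta-g_{\beta\pm\rho e_j})
\end{equation}
have the same value and gradient as $\kappa_j$ at every point of $\Sigma$.

By (\ref{eq:sub}), $x$ is critical for $v=(r,s)$ exactly when $s\in K_f(z)-K_g(z)$ and $r=\nabla G_s(z)$. In that case $\zeta_v'(x;\bullet)$ is constant along $V(x)^\perp$, and $\{0\}\times\R^k$ is a complement of that subspace. So the normal model is linearly equivalent to
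\[
\nu_{z,s}(\omega)\triangleq\sigma_{K_f(z)}(\omega)-\sigma_{K_g(z)}(\omega)-s^T\omega,\qquad\omega\in\R^k,
\]
where $\sigma_K$ is the support function of $K$. When $k=0$, we simply have $h=f+g$, $G_s=f-g$ and $P_v^\perp=1$.

Let ${\cal E}$ be the Borel set of pairs $(z,s)$ for which $\nu_{z,s}$, with this decomposition, has a nonzero critical point. Such a point generates a ray of critical points. By Proposition~\ref{pr:finite}(a), each $z$ therefore admits only a null set of such $s$. By Fubini's theorem, for almost every $s$ the set of such $z$ is $\mu_h$-null. Its image under $\nabla G_s$ is then null, by Proposition~\ref{pr:finite}(b) applied to the pair $\frac12(Ch\pm G_s)$ with $C$ large. The vectors $v=(\nabla G_s(z),s)$ with $(z,s)\in{\cal E}$ form an analytic, hence measurable, set. So this set is null, and we discard it.

\subsection{The product formula}

If $d=0$, then (a) follows from Lemma~\ref{lm:stable}, applied to the rescalings $\eps^{-1}(\zeta_v(x+\eps\omega)-\zeta_v(x))$ as $\eps\downarrow0$.

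Let $d\ge1$. Call $(z,s)\notin{\cal E}$ {\sl bad} if $(z,\kappa(z))$ is an isolated critical point for $v=(\nabla G_s(z),s)$ at which (a) fails. The bad pairs form a Borel set. Indeed, by Lemma~\ref{lm:stable}, $P_v(x)$ is locally constant on the Borel set of $(x,v)$ for which $x$ is the only critical point within a given distance. Likewise, off ${\cal E}$, the polynomial $P(\nu_{z,s},0)$ is a locally constant function of $(K_f(z),K_g(z),s)$. By Fubini's theorem, it suffices to fix $s$, put $G=G_s$, and show that the bad $z$ have a null image under $\nabla G$.

Suppose they do not. Partition them into countably many Borel pieces, such that on each piece the points $(z,\kappa(z))$ have a common radius of isolation exceeding their mutual distances. On each piece $\nabla G$ is injective. So $Z\mapsto|\nabla G(Z)|$ is a measure there, absolutely continuous with respect to $\mu_h$ by Proposition~\ref{pr:finite}(b). It is nonzero on some piece. The Radon--Nikodym and Lusin theorems give a compact subset $B$ of that piece and $c>0$ such that $\mu_h(B)>0$, the maps $K_f$, $K_g$ and $p_z$ are continuous on $B$, and
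\begin{equation}\label{eq:ac}
|\nabla G(Z)|\ge c\,\mu_h(Z)\quad\mbox{for all Borel }Z\subseteq B .
\end{equation}

Apply Proposition~\ref{pr:blow} in $\R^d$ to $F=G$, with $f^0$, $g^0$ and the $\kappa_j$ in the list. We obtain $z_i\to z_0$, $\eps_i$, $\Lambda_i$ and $\gamma$. Let $A$ and $v_0$ be given by Theorem~\ref{th:split}. By (\ref{eq:ac}), the second marginal of each $\gamma_i$, and hence of $\gamma$, has density at most $1/c$. Therefore $A$ is nonsingular.

\medskip\noindent{\sl Step 1: the limits of $f$ and $g$.} Use the affine coordinates $(u,\omega)$ given by
\[
z=z_i+\Lambda_iu,\qquad w=\ell_{z_i}\kappa(z)+\eps_i\omega,
\]
so that $w-\kappa(z)=\eps_i(\omega-\kappa_\infty(u)+o(1))$. Define the convex function $\widehat f_i(u,\omega)=\eps_i^{-1}[f(z,w)-\ell_{z_i}f^0(z)]$, and define $\widehat g_i$ likewise. We claim that
\begin{equation}\label{eq:model}
\widehat f_i(u,\omega)\ \to\ \widehat f(u,\omega)\triangleq f^0_\infty(u)+\sigma_{K_f(z_0)}(\omega-\kappa_\infty(u)),
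\end{equation}
with the analogous limit $\widehat g$ for $\widehat g_i$.

Fix $(u,\omega)$ and $\eta>0$. The function $h_\infty$ is the supremum of its supporting affine functions with slopes in any subset of $Y_{h_\infty}$ of full measure. Hence some point of $\supp\gamma$ gives a supporting function whose value at $u$ exceeds $h_\infty(u)-\eta$. Since $\gamma_i\to\gamma$, there are points $z'=z_i'\in B$ tending to $z_0$ such that $(h-\ell_{z'}h)(z)\le\eta\eps_i$ for large $i$. At $z$, every function controlled by $h$ then differs from its Taylor polynomial at $z'$ by $O(\eta\eps_i)$. The subgradient inequality and (\ref{eq:sub}) give
\[
f(z,w)\ge\ell_{z'}f^0(z)+\sigma_{K_f(z')}(w-\ell_{z'}\kappa(z))\ge f^0(z)+\sigma_{K_f(z')}(w-\kappa(z))-O(\eta\eps_i).
\]

For the reverse bound, let $w^*$ attain the minimum defining $f_\alpha(z)$. Each $w_j^*$ lies between the two quotients of $f$ in (\ref{eq:quot}). Hence $w^*=\kappa(z)+O(\eta\eps_i)$ and $f(z,w^*)=f^0(z)+O(\eta\eps_i)$. The upper semicontinuity of $\partial f$ at $(z_0,\kappa(z_0))$ yields
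\[
f(z,w)\le f(z,w^*)+\sigma_{K_f(z_0)}(w-w^*)+o(\|w-w^*\|).
\]
Divide by $\eps_i$, let $i\to\infty$, and then let $\eta\downarrow0$. This proves (\ref{eq:model}). The proof for $g$ is the same.

For $\widehat r\in\R^d$, we thus have
\begin{equation}\label{eq:sum}
\widehat\zeta\triangleq\widehat f-\widehat g-\widehat r^{\,T}u-s^T\omega=[\,G_\infty(u)-\widehat r^{\,T}u\,]+\nu_{z_0,s}(\omega-\kappa_\infty(u)).
\end{equation}

\medskip\noindent{\sl Step 2: for almost every $\widehat r$, the critical points of $\widehat\zeta$ are isolated.} Let $(a,a')\in\partial\widehat f(u,\omega)$ and $(b,b')\in\partial\widehat g(u,\omega)$ satisfy $a-b=\widehat r$ and $a'-b'=s$. Then $\omega-\kappa_\infty(u)$ is critical for $\nu_{z_0,s}$, so it is zero. Restrict the two subgradient inequalities to the graph of $\kappa_\infty$. They show that $a$ and $b$ are slopes of affine minorants, exact at $u$, of $f^0_\infty-a'^T\kappa_\infty$ and $g^0_\infty-b'^T\kappa_\infty$.

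Choose $C$ so large that $Ch_\infty+G_\infty$ is convex and $Ch_\infty-g_\infty^0+b'^T\kappa_\infty$ is convex for every $b'\in K_g(z_0)$. Adding a subgradient of the latter function to both $a$ and $b$ gives
\[
\widehat r\in\partial(Ch_\infty+G_\infty)(u)-\partial(Ch_\infty)(u).
\]
The assertion now follows from Proposition~\ref{pr:finite}(a).

\medskip\noindent{\sl Step 3: the index.} The last two marginals of $\gamma$ are absolutely continuous. So we can choose $(\bar u,\widehat r,\bar y)\in\supp\gamma$ such that Step 2 applies to $\widehat r$ and $\bar u$ is the unique minimizer of $h_\infty(u)-\bar y^Tu$. Since $\widehat r=A\bar y+v_0$, Theorem~\ref{th:split} and Lemma~\ref{lm:algebra} give
\[
h_\infty(u)-\bar y^Tu=\sum_j\phi_j(u_j),\qquad G_\infty(u)-\widehat r^{\,T}u=\sum_j\lambda_j\phi_j(u_j)+\mbox{constant}.
\]
Every $\lambda_j$ is nonzero, and $\bar u_j$ is the unique minimizer of the convex function $\phi_j$. The linear flow $\dot u_j=-\lambda_j(u_j-\bar u_j)$ therefore strictly decreases the second sum away from $\bar u$. Its Conley index is a sphere of dimension $m\le d$, where $m$ is the number of negative eigenvalues of $A$.

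The map $(u,\omega)\mapsto(u,\omega-\kappa_\infty(u))$ is a homeomorphism. In these coordinates, take the product of the linear flow with a descent flow of $\nu_{z_0,s}$. By (\ref{eq:sum}),
\[
P\bigl(\widehat\zeta,(\bar u,\kappa_\infty(\bar u))\bigr)=\tau^mP(\nu_{z_0,s},0).
\]

Since $\gamma_i\to\gamma$, there are $\bar z_i\in B$ with
\[
\Lambda_i^{-1}(\bar z_i-z_i)\to\bar u,\qquad\widehat r_i\triangleq\eps_i^{-1}\Lambda_i^T(\nabla G(\bar z_i)-\nabla G(z_i))\to\widehat r .
\]
Put $\bar x_i=(\bar z_i,\kappa(\bar z_i))$ and $v_i=(\nabla G(\bar z_i),s)$. In the coordinates $(u,\omega)$, the function $\eps_i^{-1}\zeta_{v_i}$ equals $\widehat f_i-\widehat g_i-\widehat r_i^{\,T}u-s^T\omega$ plus a constant, and $\bar x_i$ tends to $(\bar u,\kappa_\infty(\bar u))$. Because of the common radius of isolation, $\bar x_i$ is eventually the only critical point in any fixed ball about this limit. Two applications of Lemma~\ref{lm:stable}(a) give, for large $i$,
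\[
P_{v_i}(\bar x_i)=\tau^mP(\nu_{z_0,s},0)=\tau^mP(\nu_{\bar z_i,s},0).
\]
So $(\bar z_i,s)$ is not bad. This contradiction proves (a).

\subsection{Stationarity and minimality}

If $x$ is d-stationary, then $\nu_{z,s}\ge0$. A zero of $\nu_{z,s}$ other than the origin would be a minimizer, hence a critical point, and this has been excluded. So the normal model is positive off the origin and $P_v^\perp(x)=1$. If $x$ is not d-stationary, the cone $\{\nu_{z,s}\le0\}$ contains a ray, so the constant term of $P_v^\perp(x)$ is zero. This proves (b).

An isolated critical point that is a local minimizer is a strict one, so $P_v(x)=1$. Suppose $x$ is not a local minimizer, and take a connected isolating block for a descent field. An orbit starting in the block below the level $\zeta_v(x)$ must leave it. The exit set is thus nonempty, and the constant term of $P_v(x)$ is zero. This proves (c) and completes the proof of Theorem~\ref{th:main}. \hfill$\Box$

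\section{Consequences for dc Programs}

Limits of critical points of approximating programs are always critical. The next result is a converse for d-stationary points. Its exceptional set does not depend on the approximation.

\begin{corollary}\label{co:smooth}
For almost every $v$, each d-stationary point $x$ of (\ref{eq:P}) has the following property. Whenever finite convex functions $f_i,g_i$ converge pointwise to $f,g$, the programs with data $(f_i,g_i,X,v)$ have, for large $i$, critical points $x_i\to x$. If the $g_i$ are differentiable, these points are d-stationary.
\end{corollary}

\begin{proof}
The functions are uniformly Lipschitz near $x$, so one penalty $L\dist(\bullet,X)$ serves for all of them in Subsection~\ref{ss:reduce}. Since $P_v(x)=\tau^{m(x)}\ne0$, Lemma~\ref{lm:stable}(b) gives critical points in every small ball about $x$.
\end{proof}

Critical points do not share this property. If $f=g=|\bullet|$ and $X=\R$, the origin is critical for all $|v|\le2$. Yet a common smoothing $f_i=g_i$ leaves no critical point when $v\ne0$.

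\begin{corollary}\label{co:morse}
Let $X$ be compact and $g$ differentiable. For almost every $v$, the program (\ref{eq:P}) has finitely many d-stationary points. If $N_m$ of them have index $m$, then
\[
\sum_{m=0}^nN_m\tau^m=1+(1+\tau)Q(\tau),
\]
where $Q$ has nonnegative integer coefficients. In particular, the number of d-stationary points is odd, $N_0$ is the number of local minimizers, and $N_1\ge N_0-1$.
\end{corollary}

\begin{proof}
The critical points form a compact discrete set, and all of them are d-stationary. For large $L$, the penalized problem has no other critical points in the convex body $\{x\mid\dist(x,X)\le1\}$. It has a descent field that points inward on the boundary of this body. The body is then a block with polynomial $1$. Apply the Conley--Morse relations and Theorem~\ref{th:main}.
\end{proof}

\noindent{\bf Remark.} Theorem~\ref{th:main} also bears on a dc constraint $\zeta_{\rm c}=\phi_{\rm c}-\max_j\psi_{{\rm c},j}\le0$ of the kind treated in \cite{PRA}. Let $x$ be B-stationary, with the constraint active and the pointwise Slater condition of \cite{PRA} satisfied. Given $d\in{\cal T}(x;X)$, choose an active $j$ maximizing $\nabla\psi_{{\rm c},j}(x)^Td$. Add to $d$ a multiple of the $j$th Slater direction proportional to $\max(0,\zeta_{\rm c}'(x;d))$. By the tangent cone formula of \cite{PRA}, the result is tangent to the feasible set. Hence $x$ is d-stationary on $X$ for $\zeta_v+\varrho\max(0,\zeta_{\rm c})$ for all large integers $\varrho$. For almost every $v$, each such $x$ therefore has a Morse index in each of these penalized programs.

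\section*{Appendix: Proof of Lemma~\ref{lm:cover}}

We drop $h$ and $\eps$ from the notation.

(a) Suppose $\|x'-x\|_x\le\frac12$ and $\|z\|_x\le\frac12$. By (\ref{eq:w2}), $\Delta h(x';z)\le2\eps$, so $\|z\|_{x'}\le4$ by (\ref{eq:w1}). Thus $\|\bullet\|_{x'}\le8\|\bullet\|_x$. If $x'\in E(x)$, then $\|x-x'\|_{x'}\le\frac12$, and the roles of $x$ and $x'$ can be exchanged.

(b) Let $c=1/1040$. Take a maximal family of points $x_j\in Z$ for which the sets $S_j=x_j+cD(x_j)$ are disjoint. The family is finite, because these sets stay in a bounded region and have volumes bounded below. For $x\in Z$, the set $x+cD(x)$ meets some $S_j$. Applying (a) twice at a common point gives $\|x-x_j\|_{x_j}\le65c=\frac1{16}$. So the cells cover $Z$. If $x\in E(x_j)$, then $S_j$ lies in $x+D(x)$ and has volume at least $(c/8)^n|D(x)|$. This bounds the overlap.

Let $y_j$ be the centroid of $K_j=\partial_\eps h(x_j)$, so that $y_j+(K_j-K_j)/(n+1)\subseteq K_j$. Put $K_j'=y_j+(K_j-K_j)/(2n+2)$. Since $K_j-K_j$ is $\eps$ times the polar of $D(x_j)$, John's theorem gives $|K_j'|\ge W(x_j)/C$. It remains to show that the sets $K_j'$ have bounded overlap.

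Fix $y$ and put $\psi(x)=h(x)-y^Tx$. If $y\in K_j'$, then $y+(K_j-K_j)/(2n+2)\subseteq K_j$, and hence
\[
\psi(x)\ge\psi(x_j)-\eps+\frac{\eps\,\|x-x_j\|_{x_j}}{2n+2}\quad\mbox{for all }x .
\]
If also $y\in K_i'$, then $\psi(x_i)\le\psi(x_j)+\eps$. Moreover, (\ref{eq:w2}) and the definition of the norm give $\psi\le\psi(x_i)+2\eps$ on $x_i+D(x_i)$. Therefore $S_i\subseteq x_j+(8n+8)D(x_j)$. Among the indices with $y\in K_j'$, choose $j$ with the least $|D(x_j)|$. Since the $S_i$ are disjoint, comparing volumes bounds the number of these indices by $((8n+8)/c)^n$. \hfill$\Box$

\end{document}
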